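# Minimax estimation of a bounded parameter when the information is bounded: the sharp constant π/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation, under squared error loss, of a real parameter known to lie in an interval of length $\ell$. Suppose only that the model is differentiable in quadratic mean, with Fisher information at most $I$ on the interval. We show that a prior on the two end points is least favourable, and that its Bayes estimator is minimax, whenever $\ell\sqrt I\le\pi/2$. For the mean of any one-parameter exponential family, the same conclusion holds whenever the Jeffreys divergence between the end points is at most $2\sqrt2\log(1+\sqrt2)$. This second result also covers weighted squared error losses whose reciprocal weight is concave, such as information-normalized loss for Binomial and Poisson models. Under squared error loss neither constant can be increased: in both cases the extremal experiment is a single Bernoulli trial.

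*AMS 2020 subject classifications.* 62C20, 62F10, 62F15, 62F30

*Key words and phrases:* Minimax estimation, restricted parameter space, least favourable prior, Fisher information, exponential family, information-normalized loss

## 1. Introduction

Exact minimax estimators are rarely available when a parameter is confined to a bounded set. The main exception is a small parameter space, where a least favourable prior tends to lie on the boundary. For an interval this prior has two points, and the minimax estimator is then an explicit function of one likelihood ratio. Marchand and Strawderman (2004) and van Eeden (2006) survey the subject.

How small must the interval be? For a $N(\theta,1)$ observation with $|\theta|\le m$, Casella and Strawderman (1981) found the cutoff $m\approx1.0567$. DasGupta (1985) showed that, under regularity conditions, boundary priors are least favourable on sufficiently small sets in general models. Related results for convex losses are due to Eichenauer-Herrmann and Fieger (1992) and Boratyńska (2005). Explicit cutoffs have been derived for particular families, for example by Johnstone and MacGibbon (1992), Marchand and MacGibbon (2000), and Marchand and Parsian (2006).

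Our starting point is the work of Marchand, Perron and Gueye (2005) on a Binomial$(n,p)$ observation with $p\in[a,1-a]$. They proved that the boundary uniform Bayes estimator is minimax, under squared error and information-normalized losses, when $1-2a\le1/\sqrt{2n}$. Their condition holds for every $n$, it roughly bounds the information carried by the interval, and under squared error loss it is exact for $n=1$. This suggests that one cutoff may serve all models, with a single Bernoulli trial as the worst case.

We prove that this is so. For squared error loss and any model that is differentiable in quadratic mean on $[\theta_0,\theta_1]$, an end point prior is least favourable as soon as

$$(\theta_1-\theta_0)\,\sup_\theta\sqrt{I(\theta)}\;\le\;\frac{\pi}{2},\tag{1}$$

and $\pi/2$ is the largest constant with this property (Theorem 1). Here $I(\theta)$ is the Fisher information of the whole experiment. No symmetry, monotone likelihood ratio, common support or second derivative is assumed. For comparison, the exact cutoff for the left side of (1) in the normal model is about $2.11$, so the universal cutoff is about three quarters of the normal one.

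For the mean of a one-parameter exponential family, a condition on the two end points alone is enough. It suffices that their Jeffreys divergence, the sum of the two Kullback–Leibler divergences, be at most

$$J^*=2\sqrt2\,\log(1+\sqrt2)\approx2.4929.$$

This constant is also sharp (Theorem 2). The condition $1-2a\le1/\sqrt{2n}$ follows for both losses, together with a version for arbitrary intervals inside $(0,1)$. Marchand, Perron and Gueye also conjectured the exact cutoff for each Binomial model; we do not treat that question.

In related work, Donoho and Liu (1991) and Polyanskiy and Wu (2019) show that two-point lower bounds are tight up to constant factors for broad classes of linear functionals. Under (1), the best two-point Bayes risk equals the minimax risk. Dytso, Goldenbaum, Poor and Shamai (2022) bound the number of atoms of a least favourable prior for general finite sample spaces. To our knowledge, no sharp cutoff valid for all regular models, or for all exponential families, was known.

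Section 2 gives the notation and the elementary inequalities that we need. Section 3 contains the minimaxity results.

## 2. Definitions and Preliminaries

After an affine change of the estimand, the parameter space is $[-1,1]$. We write $\mathrm R(\theta,\delta)=\mathrm E_\theta(\delta-\theta)^2$, and call a prior *least favourable* if its Bayes risk equals the minimax risk. Throughout,

$$c=1/\sqrt2,\qquad \kappa=\pi/8 .$$

**Definition 1.** *The angle between two probability measures is $\angle(P,Q)=\arccos\int\sqrt{dP\,dQ}$. A model with densities $p_\theta$ is differentiable in quadratic mean if $\theta\mapsto\sqrt{p_\theta}$ is differentiable in $L^2$. Its Fisher information $I(\theta)$ is four times the squared norm of the derivative.*

The angle is geodesic distance on the unit sphere of $L^2$, on which $\sqrt{p_\theta}$ moves with speed $\frac12\sqrt{I(\theta)}$. Hence

$$\angle(P_\theta,P_{\theta'})\le\tfrac12|\theta-\theta'|\,\sup\sqrt{I}.\tag{2}$$

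**Definition 2.** *Let $p_\pm\ge 0$ be densities of $P_{\pm1}$ with respect to $P_1+P_{-1}$, chosen so that $p_++p_-=1$ everywhere. For $|\tau|<1$, the Bayes estimator for the prior with masses $(1\pm\tau)/2$ at $\pm1$ is*

$$\delta_\tau=\frac{(1+\tau)p_+-(1-\tau)p_-}{(1+\tau)p_++(1-\tau)p_-}\in[-1,1].$$

**Lemma 1.** *Suppose that $P_1$ and $P_{-1}$ are not mutually singular. For every $\rho>0$ there is a $\tau$ with $\mathrm R(1,\delta_\tau)=\rho\,\mathrm R(-1,\delta_\tau)$. For $\rho=1$, denote the estimator by $\delta_B$ and the common risk by $r$. Then*

$$\mathrm E_1(1-\delta_B)=\frac r{1+\tau},\qquad \mathrm E_{-1}(1+\delta_B)=\frac r{1-\tau},\qquad \cos^2\angle(P_{-1},P_1)\le r\le1 .$$

**Proof.** Both risks are continuous in $\tau$. As $\tau\to1$, we have $\mathrm R(1,\delta_\tau)\to0$ and $\mathrm R(-1,\delta_\tau)\to4P_{-1}(p_+>0)>0$. The reverse happens as $\tau\to-1$, so the required $\tau$ exists.

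Let $Q$ be the marginal distribution of the data. Then $(1\pm\tau)\,dP_{\pm1}=(1\pm\delta_B)\,dQ$, and $r$ is the Bayes risk $\mathrm E_Q(1-\delta_B^2)\le1$. This gives the two identities. Finally, by the Cauchy–Schwarz inequality,

$$2\int\sqrt{p_+p_-}=\int(1-\delta_B)\sqrt{p_+p_-}+\int(1+\delta_B)\sqrt{p_+p_-}\le2\sqrt r.\qquad\square$$

The next constants will be used to compare an arbitrary model with the extremal Bernoulli trial.

**Definition 3.** *For fixed $\theta\in[0,1)$, put $D=1-\theta^2$ and*

$$\begin{gathered}
\alpha=\sqrt2\sin\{\kappa(1-\theta)\},\qquad \beta=\sqrt2\sin\{\kappa(1+\theta)\},\\
S=\sqrt2\sin(\pi\theta/4),\qquad k=\sqrt2\cos(\pi\theta/4)-1,\qquad\sigma=\theta(S-\theta),\\
U=(1+\theta)\alpha+c\beta,\qquad V=(1-\theta)\beta+c\alpha,\qquad \Lambda=\tfrac12+\theta^2+(2-\sigma)/k,\\
\Lambda_-=\alpha^2+D-\tfrac32\sigma+k(\tfrac12-\theta),\qquad \Lambda_+=\beta^2+D-\tfrac32\sigma+k(\tfrac12+\theta),\\
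a_-=(\Lambda-\tfrac12+\theta^2)\alpha-2\theta U,\qquad a_+=(\Lambda-\tfrac12+\theta^2)\beta+2\theta V,\\
b_-=2\alpha U,\qquad b_+=2\beta V .
\end{gathered}$$

The addition formulas give

$$\alpha^2+\beta^2=1-k,\qquad\beta^2-\alpha^2=S,\qquad\alpha\beta=ck,\qquad\Lambda_++\Lambda_-=1+2D-3\sigma.\tag{3}$$

**Lemma 2.**

*(a) We have $S-\theta=\theta D\gamma_1$ and $k=D\gamma_2$, where $0.1071\le\gamma_1\le0.1108$ and $0<\gamma_2\le0.4143-0.0214\,\theta^2$.*

*(b) We have $b_++b_-=2D-2\sigma$ and $\frac12(\sqrt{b_+}+\sqrt{b_-})^2\ge2D-\frac72\sigma$, with strict inequality if $\theta>0$.*

*(c) Both $a_+$ and $a_-$ are positive.*

**Proof.** (a) Let $s_j=1+\theta^2+\dots+\theta^{2j-2}$. The sine and cosine series give

$$\gamma_1=\sqrt2\sum_{j\ge1}(-1)^{j-1}\frac{(\pi/4)^{2j+1}s_j}{(2j+1)!},\qquad\gamma_2=\sqrt2\sum_{j\ge1}(-1)^{j-1}\frac{(\pi/4)^{2j}s_j}{(2j)!}.$$

Both series alternate with decreasing terms, so each lies between its second and third partial sums. To six decimals, the first three terms are $0.114191-0.003522s_2+0.000052s_3$ and $0.436179-0.022421s_2+0.000461s_3$. The bounds follow.

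(b) By (3), $b_\pm=D-\sigma\pm(S-\theta+\theta k)$. Since $\sigma=\theta^2D\gamma_1$,

$$b_+b_--(D-\tfrac52\sigma)^2=\theta^2D^2\{3\gamma_1-\tfrac{21}4\theta^2\gamma_1^2-(\gamma_1+\gamma_2)^2\}.$$

By (a), the expression in braces is at least $(0.321-0.065\theta^2)-(0.276-0.022\theta^2)>0$. Now use $\frac12(\sqrt{b_+}+\sqrt{b_-})^2=D-\sigma+\sqrt{b_+b_-}$.

(c) Clearly $a_+>0$. By (3) and (a),

$$\sqrt2\,\beta a_-=(1-\theta)(2+\theta)-2\sigma-\theta k\ge D(1.5-0.23-0.42)>0.\qquad\square$$

**Lemma 3.** *For all real $f,g,h$ and all $e\in[-1-\theta,\,1-\theta]$,*

$$(\alpha f-\beta g+eh)^2-2h(Uf+Vg)\le\Lambda_-f^2+\Lambda_+g^2+\Lambda h^2 .$$

**Proof.** The left side is convex in $e$, so we need only consider the two extreme values of $e$. Put

$$A=U-e\alpha,\qquad B=V+e\beta,\qquad L_\pm=(D-\tfrac32\sigma)/k+\tfrac12-c\pm\theta .$$

Since $2\alpha\beta fg\ge-ck(f^2+g^2)$, the right side minus the left side is at least

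$$(\Lambda-e^2)h^2+2h(Af+Bg)+k(L_-f^2+L_+g^2).$$

It therefore suffices to show that $L_\pm>0$ and

$$A^2/L_-+B^2/L_+\le k(\Lambda-e^2).\tag{4}$$

Write $\varepsilon=1-\theta\in(0,1]$. By Lemma 2(a),

$$\frac{D-\frac32\sigma}{k}\ge\frac{1-0.1662\theta^2}{0.4143-0.0214\theta^2}\ge2.41-0.3\theta^2 .$$

Hence

$$L_-\ge l_-:=0.9+1.6\varepsilon-0.3\varepsilon^2>0,\qquad L_+\ge l_+:=2.9-0.4\varepsilon-0.3\varepsilon^2\ge2.2 .$$

Concavity of the sine gives $0.38\varepsilon\le c\alpha\le0.393\varepsilon$ and $0<\beta\le1-0.39\varepsilon$.

*Case $e=1-\theta$.* Here $0<A=2\theta\alpha+c\beta<1$ and $0<B=c\alpha+2\varepsilon\beta\le\varepsilon(2.4-0.78\varepsilon)$. Thus

$$A^2/L_-\le(0.9+1.3\varepsilon)^{-1}\le1.12-0.65\varepsilon,\qquad B^2/L_+\le1.2\,\varepsilon .$$

The first bound uses convexity, and the second uses the fact that $\varepsilon(2.4-0.78\varepsilon)^2$ increases on $[0,1]$. The left side of (4) is thus at most $1.67$. The right side is $2-\sigma-\frac12k+2\theta k>1.76$.

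*Case $e=-1-\theta$.* Here $A=2(1+\theta)\alpha+c\beta$ and $B=c\alpha-2\theta\beta$. So $0<A\le\bar A$ and $-\bar B\le B\le0.393\varepsilon$, where

$$\bar A=0.71+1.95\varepsilon-1.1\varepsilon^2,\qquad\bar B=2-3.16\varepsilon+0.78\varepsilon^2 .$$

The right side of (4) is

$$2-\sigma-k(\tfrac12+2\theta)\ge2-D(0.21+0.94\theta)=q_1+q_2,$$

where $q_1=0.57+2.1\varepsilon-1.4\varepsilon^2$ and $q_2=1.43-4.4\varepsilon+4.43\varepsilon^2-0.94\varepsilon^3$. The following are exact polynomial identities:

$$\begin{aligned}
q_1l_--\bar A^2&=0.0089+\varepsilon(0.033-0.3115\varepsilon+0.63\varepsilon^2)+0.79\varepsilon^3(1-\varepsilon),\\
q_2l_+-\bar B^2&=(0.147-0.692\varepsilon+1.0724\varepsilon^2)+\varepsilon^3(1.7516-1.5614\varepsilon)+0.282\varepsilon^5,\\
q_2-0.08\varepsilon^2&=(1.43-4.4\varepsilon+3.41\varepsilon^2)+0.94\varepsilon^2(1-\varepsilon).
\end{aligned}$$

The quadratic in the first line is at least $-0.006$, and the other two quadratics have negative discriminants. All three lines are therefore positive. Since $0.393^2/2.2<0.08$, we get $A^2/L_-\le q_1$ and $B^2/L_+\le q_2$. This proves (4). $\square$

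The last lemma is needed only for exponential families.

**Definition 4.** *Let $y_0=\tanh^{-1}c=\log(1+\sqrt2)$, $L=2y_0$ and $\varphi(y)=(1+\tanh y)^2(1-\tanh y)$. For $y<z$, put*

$$\bar\varphi(y,z)=\frac1{z-y}\int_y^z\varphi=\frac{(1+\tanh z)^2-(1+\tanh y)^2}{2(z-y)},\qquad H(y)=L\sup_{y<z\le y+L}\bar\varphi(y,z).$$

**Lemma 4.** *For every real $u$, $H(u-y_0)+H(-u-y_0)\le2\sqrt2$.*

**Proof.** We may take $u\ge0$. The function $\varphi$ increases strictly to its maximum $32/27$ and then decreases strictly. With $t=\tanh y$,

$$-\varphi'=(1-t^2)(3t^2+2t-1)\le(1-t^2)(\tfrac{13}3t^2-\tfrac14)<1 .$$

Call a pair $y<z$ *rising* if $\bar\varphi(y,z)\le\varphi(z)$, that is, if $\partial_z\bar\varphi(y,z)\ge0$. A rising pair stays rising when $y$ is lowered, because unimodality forces $\varphi\le\varphi(z)$ to the left of $y$. It also stays rising when $z$ is lowered. Indeed, $\int_y^z\{\varphi(z)-\varphi\}$ vanishes at $z=y$ and has $z$-derivative $(z-y)\varphi'(z)$.

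We claim that $(u-y_0,\,y_0-u/2)$ is rising for $0\le u\le0.7$. On a range $u_1\le u\le u_2$, it suffices to check the single pair $(y,z)=(u_2-y_0,\,y_0-u_1/2)$. The values, rounded to three decimals, are:

| $[u_1,u_2]$ | $[0,0.12]$ | $[0.12,0.26]$ | $[0.26,0.42]$ | $[0.42,0.58]$ | $[0.58,0.7]$ |
|---|---|---|---|---|---|
| $\bar\varphi(y,z)$ | 0.848 | 0.904 | 0.970 | 1.036 | 1.081 |
| $\varphi(z)$ | 0.854 | 0.910 | 0.974 | 1.042 | 1.099 |

In particular, $(-y_0,y_0)$ is rising. Hence $H(-u-y_0)=\int_{-y_0-u}^{y_0-u}\varphi$ for all $u\ge0$. For $u\ge0.7$, the sum in the lemma is therefore at most

$$\tfrac{32}{27}L+\tfrac12\{1+\tanh(y_0-0.7)\}^2<2.09+0.70<2\sqrt2 .$$

For $u\le0.7$, the supremum defining $H(u-y_0)$ is attained at some $z\in[y_0-u/2,\,y_0+u]$. If $z<y_0+u$, the maximal average equals $\varphi(z)$. In either case,

$$H(u-y_0)=\int_{u-y_0}^{u+y_0}\varphi+\int_z^{u+y_0}\{\varphi(z)-\varphi\}\le\int_{u-y_0}^{u+y_0}\varphi+\tfrac98u^2 .$$

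Since $\varphi(y)+\varphi(-y)=2(1-\tanh^2y)$, the sum in the lemma is at most

$$\frac{4\sqrt2}{2+\sinh^2u}+\frac98u^2\le2\sqrt2-u^2\Big(\frac{2\sqrt2}{2+u^2}-\frac98\Big)\le2\sqrt2 .\qquad\square$$

## 3. Minimaxity Results

We use the standard criterion: if the risk of a Bayes estimator nowhere exceeds its Bayes risk, then the estimator is minimax and the prior is least favourable.

### 3.1. *Squared error loss in general models*

**Theorem 1.** *Let $\{P_\theta:\theta_0\le\theta\le\theta_1\}$ be any statistical model, let $\ell=\theta_1-\theta_0$, and consider estimating $\theta$ under squared error loss.*

*(a) Suppose that*

$$\angle(P_\theta,P_{\theta_i})\le\frac\pi4\,\frac{|\theta-\theta_i|}{\ell}\qquad\text{for all }\theta\text{ and }i=0,1.\tag{5}$$

*Then $\delta_B$, rescaled to $[\theta_0,\theta_1]$, is minimax and its two-point prior is least favourable. The minimax risk is*

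$$\ell^2\max_{0<w<1}\int\frac{w(1-w)\,p_{\theta_0}\,p_{\theta_1}}{(1-w)p_{\theta_0}+w\,p_{\theta_1}} .$$

*(b) Condition (5) holds if the model is differentiable in quadratic mean and $\ell\sup\sqrt I\le\pi/2$. If this last inequality is strict, every least favourable prior is concentrated on the end points.*

*(c) For every $C>\pi/2$, there is such a model with $\ell\sup\sqrt I\le C$ in which no end point prior is least favourable.*

**Proof.** (a) Rescale the interval to $[-1,1]$ and write $\delta=\delta_B$. By (5), $\angle(P_{-1},P_1)\le\pi/4$, so Lemma 1 gives $\frac12\le r\le1$. We must show that $\mathrm R(\theta,\delta)\le r$. By reflection we may fix $\theta\in[0,1)$.

Let $x,y,z$ be the square roots of the densities of $P_{-1},P_1,P_\theta$ with respect to a common dominating measure. Condition (5) says that

$$\Delta_-:=\int xz-\cos\{\kappa(1+\theta)\}\ge0,\qquad\Delta_+:=\int yz-\cos\{\kappa(1-\theta)\}\ge0 .$$

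*Step 1: a pointwise bound.* Put

$$z_0=\alpha x+\beta y,\qquad v=Vy-Ux,\qquad w=(\tfrac12-\theta^2)z_0-2\theta v .$$

We introduce three residuals, all of which vanish in the extremal experiment:

$$f=(1+\delta)x-cy,\qquad g=(1-\delta)y-cx,\qquad h=z-z_0 .$$

From $(\delta-\theta)x=f+cy-(1+\theta)x$ and $(\delta-\theta)y=(1-\theta)y-cx-g$, we obtain

$$(\delta-\theta)z_0=v+\alpha f-\beta g,\qquad(\delta-\theta)v=w-Uf-Vg .$$

So $(\delta-\theta)z=v+\{\alpha f-\beta g+(\delta-\theta)h\}$. Squaring gives

$$(\delta-\theta)^2z^2=v^2+2v(\alpha f-\beta g)+2hw+\{\alpha f-\beta g+(\delta-\theta)h\}^2-2h(Uf+Vg).$$

As $|\delta|\le1$, Lemma 3 yields

$$(\delta-\theta)^2z^2\le\Phi:=v^2+2v(\alpha f-\beta g)+2hw+\Lambda_-f^2+\Lambda_+g^2+\Lambda h^2,\tag{6}$$

with equality where $f=g=h=0$.

*Step 2: expansion of $\Phi$.* In $\Phi$, the coefficient of $\delta xy$ is $2\{\alpha V-\beta U+c(\Lambda_+-\Lambda_-)\}$. The coefficient of $xy$ is twice

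$$(\Lambda-1+2\theta^2)\alpha\beta-UV+c(\alpha U+\beta V)+(\alpha V+\beta U)-2\theta(\beta U-\alpha V)-c(\Lambda_++\Lambda_-).$$

By (3),

$$\begin{gathered}
\beta U-\alpha V=c(S+2\theta k)=c(\Lambda_+-\Lambda_-),\qquad\alpha V+\beta U=c(1+k),\\
\alpha U+\beta V=1-\theta S,\qquad UV=c\{(\tfrac12-\theta^2)k+1-\theta S\}.
\end{gathered}$$

So the first coefficient is zero. The second is $2c\{k(\Lambda-\frac12-\theta^2)+1-\Lambda_+-\Lambda_--2\theta S\}$, which is also zero. Collecting the remaining terms,

$$\begin{aligned}
\Phi={}&\Lambda_-(1+\delta)^2x^2+\Lambda_+(1-\delta)^2y^2-b_-(1+\delta)x^2-b_+(1-\delta)y^2\\
&-2a_-xz-2a_+yz+K_1x^2+K_2y^2+K_3z^2,
\end{aligned}\tag{7}$$

where $K_1,K_2,K_3$ depend only on $\theta$.

*Step 3: the constant.* Identity (7) is algebraic, so we may find $K_1+K_2+K_3$ from one example. On a two-point sample space with counting measure, take

$$x=(\sin\kappa,\cos\kappa),\qquad y=(\cos\kappa,\sin\kappa),\qquad z=\alpha x+\beta y,\qquad\delta=(c,-c).$$

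Here $x,y,z$ are unit vectors, $f=g=h=0$ and $\Delta_\pm=0$. The four integrals $\int(1+\delta)^jx^2$ and $\int(1-\delta)^jy^2$, $j=1,2$, all equal $\frac12$. Moreover,

$$\int\Phi=\int(\delta-\theta)^2z^2=\tfrac12+\theta^2-\theta S=\tfrac12-\sigma .$$

*Step 4: integration.* Return to the given model. Integrating (6), and using (7), Step 3 and Lemma 1, we obtain

$$\begin{aligned}
\mathrm R(\theta,\delta)\le{}&\tfrac12-\sigma+(\Lambda_++\Lambda_-)(r-\tfrac12)+\tfrac12(b_++b_-)\\
&-r\Big(\frac{b_+}{1+\tau}+\frac{b_-}{1-\tau}\Big)-2a_-\Delta_--2a_+\Delta_+ .
\end{aligned}$$

By the Cauchy–Schwarz inequality and Lemma 2(b), whatever the value of $\tau$,

$$\frac{b_+}{1+\tau}+\frac{b_-}{1-\tau}\ge\tfrac12\big(\sqrt{b_+}+\sqrt{b_-}\big)^2\ge2D-\tfrac72\sigma .$$

Substituting $\Lambda_++\Lambda_-=1+2D-3\sigma$ and $b_++b_-=2D-2\sigma$, and using Lemma 2(c), we conclude that

$$\mathrm R(\theta,\delta)\le r-\tfrac12\sigma(1-r)-2a_-\Delta_--2a_+\Delta_+\le r .\tag{8}$$

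This proves minimaxity. The formula in (a) is the largest Bayes risk of an end point prior, and so equals the minimax risk.

(b) The first claim follows from (2). If $\ell\sup\sqrt I<\pi/2$, then $\Delta_\pm>0$ at interior points. By (8), $\mathrm R(\theta,\delta)<r$ there, so any prior that charges the interior has Bayes risk below $r$.

(c) Let $P_\theta(X=\pm1)=(1\pm\sin\theta)/2$ for $|\theta|\le m<\pi/2$. Then $I\equiv1$ and $\ell=2m$. The estimator $\delta_B=(m\sin m)X$ has risk $m^2\cos^2m$ at both end points, so no end point prior has a larger Bayes risk. Being unique Bayes, $\delta_B$ is the only estimator whose two end point risks are at most this value.

The risk of $\delta_B$ at $0$ is $m^2\sin^2m$, which is larger when $m>\pi/4$. A minimax estimator exists by compactness, so the minimax risk then exceeds $m^2\cos^2m$. Take $m$ slightly above $\pi/4$. $\square$

**Corollary 1.** *Under squared error loss, an end point prior is least favourable in each of the following problems.*

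*(a) (Location.) We estimate $\theta\in[-m,m]$ from $n$ independent observations with density $f(x-\theta)$, where $f$ is absolutely continuous, $I_f=\int f'^2/f<\infty$, and $m\le\pi/(4\sqrt{nI_f})$.*

*(b) (Variance-stabilized scale.) We estimate $\int_{\theta_0}^\theta\sqrt I$ in a model that is differentiable in quadratic mean, where $I$ is continuous and positive and $\int_{\theta_0}^{\theta_1}\sqrt I\le\pi/2$.*

*(c) (General randomized response.) We estimate $\theta\in[0,1]$ from $n$ independent observations with law $(1-\theta)Q_0+\theta Q_1$, where $1/\rho\le dQ_1/dQ_0\le\rho$ and $n(\rho-1)^2/\rho\le\pi^2/4$.*

**Proof.** In (a), the model is differentiable in quadratic mean with information $nI_f$ (Lehmann and Romano, 2005, Section 12.2). In (b), the information for the new parameter is $1$.

In (c), the information $\int(q_1-q_0)^2/\{(1-\theta)q_0+\theta q_1\}$ in one observation is convex in $\theta$. At either end point it is the variance of a likelihood ratio with mean $1$ and values in $[1/\rho,\rho]$. It is therefore at most $(\rho-1)(1-1/\rho)$. Theorem 1 applies in all three cases. $\square$

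**Remark 1.** For estimating $\theta$ itself, $\ell\sup\sqrt I$ cannot be replaced by $\int\sqrt I$, whatever the constant. Let $X=\pm1$ have mean $m\chi(\theta)$, where $m>0$ is small and $\chi$ is a smooth increasing bijection of $[-1,1]$. Then $\int\sqrt I=2\arcsin m$, $\delta_B=mX$ and $r=1-m^2$. If $\chi(\theta)$ is close to $1$ at some $\theta$ close to $-1$, the risk there is close to $1+3m^2>r$.

### 3.2. *Exponential families, with information-normalized and other weighted losses*

Let $dP_\eta=\exp\{\eta Y-\psi(\eta)\}\,d\nu$ be a nondegenerate one-parameter exponential family. Let $\eta_0<\eta_1$ be interior points of its natural parameter space. We estimate $\mu=\mathrm E_\eta Y\in[\mu_0,\mu_1]$, where $\mu_i=\mathrm E_{\eta_i}Y$. The Jeffreys divergence between the end points is

$$J=(\eta_1-\eta_0)(\mu_1-\mu_0).$$

**Theorem 2.** *Suppose that $J\le J^*=2\sqrt2\log(1+\sqrt2)$.*

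*(a) For every prior on $\{\mu_0,\mu_1\}$ that charges both points, the squared error risk of the Bayes estimator, as a function of $\mu$, lies on or below the chord joining its end point values.*

*(b) Let $W$ be positive and concave on $[\mu_0,\mu_1]$. Under the loss $(\delta-\mu)^2/W(\mu)$, an end point prior is least favourable and its Bayes estimator is minimax.*

*Moreover, already for $W\equiv1$, conclusion (b) is false in general if $J^*$ is replaced by any larger number.*

**Proof.** (a) Rescale $Y$ and $\eta$ so that $\eta\in[-1,1]$. Index the family by the affine function $\theta$ of $\mu$ that ranges over $[-1,1]$. After a translation of $Y$, the Bayes estimator of $\theta$ is $\delta=\tanh Y$. Fix $\theta\in(-1,1)$, and let $F_\theta$ be the distribution function of $Y$ under $P_\theta$.

*Step 1: reduction to an integral.* Put $G=F_{-1}-F_1$. By the monotone likelihood ratio property, $G$ is positive on an interval and zero elsewhere, and $F_{-1}-F_\theta=\lambda G$ with $0\le\lambda\le1$. Comparing means gives $\int G=J/2$ and $\int\lambda G=(1+\theta)J/4$. So the functions

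$$\omega_1=\frac{2\lambda}{1+\theta},\qquad\omega_2=\frac{2(1-\lambda)}{1-\theta}$$

both have average $1$ with respect to $G(y)\,dy$. Now use the identity

$$(\delta-\theta)^2=\tfrac{1-\theta}2(1+\delta)^2+\tfrac{1+\theta}2(1-\delta)^2-(1-\theta^2).$$

Integrating by parts, we obtain

$$\mathrm R(\theta,\delta)-\tfrac{1-\theta}2\mathrm R(-1,\delta)-\tfrac{1+\theta}2\mathrm R(1,\delta)=(1-\theta^2)(\tfrac12T-1),$$

where

$$T=\int\{\omega_1(y)\varphi(y)+\omega_2(y)\varphi(-y)\}\,G(y)\,dy .$$

We must show that $T\le2$.

*Step 2: $\lambda$ is nonincreasing and $G\le c$.* The first claim is a variation diminishing property in the sense of Karlin (1968). For $0<\zeta<1$, the function

$$(\lambda-\zeta)G=(1-\zeta)F_{-1}+\zeta F_1-F_\theta$$

is the distribution function of a signed measure of total mass zero. Its density with respect to $P_\theta$ is convex in $y$, and so has signs $+,-,+$. Hence $(\lambda-\zeta)G$ is first nonnegative and then nonpositive. Since $\zeta$ is arbitrary, $\lambda$ is nonincreasing where $G>0$.

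The second claim is the sharp comparison of Jeffreys divergence with total variation (see Gilardoni, 2006). Applying the data processing inequality to the event $\{Y\le y\}$ gives

$$J\ge G(y)\int_{F_1(y)}^{F_{-1}(y)}\frac{dq}{q(1-q)}\ge4G(y)\tanh^{-1}G(y).$$

The last step holds because the integral is smallest when its range is centred at $\frac12$. As $J^*=4c\tanh^{-1}c$, we get $G\le c$.

*Step 3: rearrangement.* Change variables to $s=\sqrt2\int_{-\infty}^yG$. This variable ranges over $(0,L')$, where $L'=J/\sqrt2\le L$. Regarding $\lambda,\omega_1,\omega_2$ as functions of $s$, we have

$$\sqrt2\,T=\int_0^{L'}\Psi_s(y(s))\,ds,\qquad\Psi_s(y)=\omega_1(s)\varphi(y)+\omega_2(s)\varphi(-y).$$

Because $G\le c$, the function $y(s)-s$ is nondecreasing.

With $t=\tanh y$, the function $\Psi_s$ is a positive multiple of $(1+\rho_st)(1-t^2)$. Here $\rho_s=(\omega_1-\omega_2)/(\omega_1+\omega_2)\in[-1,1]$ is nonincreasing in $s$. The product is strictly log-concave in $t$, and its logarithmic derivative increases with $\rho_s$. So $\Psi_s$ is unimodal, and its mode $M(s)$ is nonincreasing in $s$.

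Consider the closed intervals with end points $y(s)-s$ and $M(s)-s$. One end point is nondecreasing in $s$ and the other is nonincreasing, so any two of these intervals meet. They therefore have a common point $d$. For every $s$, the point $s+d$ lies between $y(s)$ and $M(s)$. It follows that

$$\sqrt2\,T\le\int_0^{L'}\Psi_s(s+d)\,ds .$$

Now lengthen the range of integration to $L$. On the left add a piece of length $\frac{1+\theta}2(L-L')$ with $\lambda=1$, and on the right a piece of length $\frac{1-\theta}2(L-L')$ with $\lambda=0$. This can only increase the integral. The functions $\omega_1$ and $\omega_2$ remain monotone with average $1$, and $s+d$ now ranges over some interval $[u-y_0,u+y_0]$.

The nonincreasing density $\omega_1/L$ is a mixture of uniform densities on initial segments of this interval. Likewise, $\omega_2/L$ is a mixture of uniform densities on final segments. Hence, by Lemma 4,

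$$\sqrt2\,T\le H(u-y_0)+H(-u-y_0)\le2\sqrt2 .$$

This proves (a).

(b) By Lemma 1, choose $\tau$ so that $\mathrm R(\cdot,\delta_\tau)/W$ takes the same value $r_W$ at both end points. Part (a) and the concavity of $W$ give $\mathrm R(\cdot,\delta_\tau)\le r_WW$ on the whole interval. Under the weighted loss, $\delta_\tau$ is Bayes for the prior with masses proportional to $(1\pm\tau)W(\pm1)$, and its Bayes risk is $r_W$. This proves (b).

For the last assertion, let $Y=\pm1$ have mean $m\theta$, with $|\theta|\le1$ and $0<m<1$. Then $J=4m\tanh^{-1}m$. The estimator $\delta_B=mY$ has risk $1-m^2$ at the end points and $m^2$ at $0$. As in Theorem 1(c), no end point prior is least favourable when $m>c$, that is, when $J>J^*$. $\square$

**Corollary 2.** *Under each of squared error and information-normalized loss, an end point prior is least favourable*

*(a) for a Binomial$(n,p)$ observation with $p\in[p_0,p_1]\subset(0,1)$, if*

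$$n(p_1-p_0)\log\frac{p_1(1-p_0)}{p_0(1-p_1)}\le J^*;$$

*(b) for a Poisson observation with mean $\mu\in[\mu_0,\mu_1]\subset(0,\infty)$, if $(\mu_1-\mu_0)\log(\mu_1/\mu_0)\le J^*$.*

**Proof.** The functions $1$, $p(1-p)$ and $\mu$ are concave, so Theorem 2(b) applies. $\square$

**Remark 2.** For the interval $[a,1-a]$, the prior in Corollary 2(a) is uniform on the end points by symmetry. The condition becomes

$$n(1-2a)\tanh^{-1}(1-2a)\le c\tanh^{-1}c .$$

Since $\tanh^{-1}(x)/x$ increases, this holds whenever $1-2a\le1/\sqrt{2n}$, and it allows strictly longer intervals for every $n\ge2$. The resulting cutoff for $\sqrt n\,(1-2a)$ tends to $0.789$. The refined Binomial cutoff of Marchand, Perron and Gueye (2005) tends to $0.755$.

## References

Boratyńska, A. (2005). Two-point priors and minimax estimation of a bounded parameter under convex loss. *Applicationes Mathematicae*, **32**, 145-153.

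Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean. *Annals of Statistics*, **9**, 870-878.

DasGupta, A. (1985). Bayes minimax estimation in multiparameter families when the parameter space is restricted to a bounded convex set. *Sankhyā Ser. A*, **47**, 326-332.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, **19**, 633-667.

Dytso, A., Goldenbaum, M., Poor, H. V. and Shamai, S. (2022). A dimensionality reduction method for finding least favorable priors with a focus on Bregman divergence. *AISTATS 2022*; arXiv:2202.11598.

Eichenauer-Herrmann, J. and Fieger, W. (1992). Minimax estimation under convex loss when the parameter interval is bounded. *Metrika*, **39**, 27-43.

Gilardoni, G. L. (2006). On the minimum $f$-divergence for given total variation. *Comptes Rendus Mathématique*, **343**, 763-766.

Johnstone, I. M. and MacGibbon, K. B. (1992). Minimax estimation of a constrained Poisson vector. *Annals of Statistics*, **20**, 807-831.

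Karlin, S. (1968). *Total Positivity.* Stanford University Press.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd edition. Springer.

Marchand, É. and MacGibbon, B. (2000). Minimax estimation of a constrained binomial proportion. *Statistics & Decisions*, **18**, 129-167.

Marchand, É. and Parsian, A. (2006). Minimax estimation of a bounded parameter of a discrete distribution. *Statistics & Probability Letters*, **76**, 547-554.

Marchand, É., Perron, F. and Gueye, R. (2005). Minimax estimation of a Binomial proportion $p$ when $|p-1/2|$ is bounded. Manuscript; a version appears in *Sankhyā*, **67**.

Marchand, É. and Strawderman, W. E. (2004). Estimation in restricted parameter spaces: A review. *Festschrift for Herman Rubin*, IMS Lecture Notes-Monograph Series, **45**, 21-44.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

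van Eeden, C. (2006). *Restricted Parameter Space Estimation Problems.* Lecture Notes in Statistics, **188**. Springer.
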